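# The Exact Sample Complexity of Lagrange Multipliers in Linearly Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic augmented Lagrangian methods return a point and a multiplier, and they are judged by the KKT residual of this pair. This paper asks how close the returned multiplier can be to a true one. Suppose that the objective has curvature in $[-\rho,L]$, that a KKT point lies within distance $R$ of the start, and that $K$ stochastic gradients of variance $\sigma^2$ are available. We show that the minimax mean squared error is $(1+o(1))\mathcal E_K$, uniformly in $\rho\in[0,L]$, where $\mathcal E_K(\mathcal E_K-L\rho R^2)=L^2R^2\sigma^2/K$. The momentum-based augmented Lagrangian method with averaged dual iterates attains this value. On convex problems an $\epsilon$-accurate multiplier therefore costs $(1+o(1))L^2R^2\sigma^2\epsilon^{-4}$ samples, although an $\epsilon$-KKT pair costs only $\tilde O(\epsilon^{-2})$. Sample-level curvature bounds and unlimited reuse of samples save exactly a factor of four.

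## I. Introduction

In resource allocation, power dispatch and constrained learning, the Lagrange multiplier is often wanted for its own sake, because it is the price of the constraints. We consider
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]\quad\text{s.t. } Ax=b,\tag{1}$$
where $f$ is smooth and possibly nonconvex. It is accessed through stochastic gradients $g(x;\xi)=\nabla f(x;\xi)$ with independent samples.

**Assumption 1.** For all $x$, $\mathbb E\,g(x;\xi)=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Qiu, Maithripala and Lin [1] proposed a momentum-based augmented Lagrangian method (MALM) for (1). They state an $O(K^{-1/4})$ bound on the KKT residual of its output $(\tilde x,\tilde\mu)$. A small residual shows that $\tilde\mu$ fits the gradient at $\tilde x$, but not that $\tilde\mu$ is near a multiplier of (1). We ask how many samples this second goal requires, and whether MALM achieves it.

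### A. Related Works

Complexity bounds for (1) measure stationarity and feasibility. They are $O(\epsilon^{-4})$ under Assumption 1 [2] and $\tilde O(\epsilon^{-3})$ with recursive momentum under sample-level smoothness [3]. Both exponents are optimal [4]. For convex $f$, the method of [5], applied on the feasible set and followed by a least-squares multiplier estimate, gives an $\epsilon$-KKT pair with $\tilde O(\epsilon^{-2})$ samples. These results do not bound the multiplier error.

The closest work on multipliers concerns stochastic sequential quadratic programming. Almost-sure convergence of multipliers is studied in [6]. Primal-dual local asymptotic minimax optimality is established in [7], following the primal theory of [8]. That theory fixes a problem satisfying second-order sufficiency, and gives errors of order $K^{-1/2}$. We know of no earlier minimax theory for multipliers without such a condition.

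Several of our tools are borrowed.

- For convex $f$, an upper bound of order $K^{-1/4}$ for projected SGD follows at once from cocoercivity and [9].
- Linear averaging weights appear in [10], the auxiliary sequence for momentum in [11], and the threshold $4/3$ for convex linearized augmented Lagrangian methods in [12].
- Our main hard instance uses smoothed maxima [13], random hidden directions [14] and a rarely informative oracle [4]. Exact constants for deterministic minimization were obtained from related constructions in [15].

### B. Contributions

Fix $L,R,\sigma>0$, let $\rho\in[0,L]$ bound the negative curvature of $f$, and define
$$\mathcal E_K=\frac{L\rho R^2}{2}+\sqrt{\frac{L^2\rho^2R^4}{4}+\frac{L^2R^2\sigma^2}{K}},\quad\text{so that}\quad \mathcal E_K(\mathcal E_K-L\rho R^2)=\frac{L^2R^2\sigma^2}{K}.\tag{2}$$

- A weighted average of the dual iterates of MALM has mean squared error at most $(1+o(1))\mathcal E_K$. The unaveraged output used in [1] attains the same order (Theorem 1).
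- No randomized algorithm has a smaller leading constant, even on problems with a unique multiplier (Theorem 3). No number of samples brings the error below $L\rho R^2$.
- If every sample function obeys the curvature bounds and is revealed in full, the minimax error is $(1+o(1))\mathcal E_{4K}$ (Theorem 2). So variance reduction improves the exponent for the KKT residual but cannot improve it for the multiplier.

### C. Notation

$P$ and $Q=I-P$ are the orthogonal projectors onto $\mathrm{Null}(A)$ and $\mathrm{Range}(A^{\rm T})$. For a random vector $u$, $\|u\|_{L^2}=(\mathbb E\|u\|^2)^{1/2}$. For a finite random sequence $\{u^r\}$, we write $[u]=(K^{-1}\sum_r\mathbb E\|u^r\|^2)^{1/2}$. Finally, $a_+=\max\{a,0\}$.

## II. Algorithm Development

We use two further assumptions.

**Assumption 2.** $f$ is differentiable and bounded below, and both $f+\frac\rho2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex.

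Such an $f$ is $L$-smooth. The case $\rho=L$ is the class studied in [1], and $\rho=0$ is the convex case.

**Assumption 3.** $Ax^0=b$, and there is a pair $(x^\star,\mu^\star)$ with $\nabla f(x^\star)+A^{\rm T}\mu^\star=0$, $Ax^\star=b$ and $\|x^\star-x^0\|\le R$.

Feasibility of $x^0$ costs no samples, and projecting $x^0$ does not increase its distance to $x^\star$.

### A. MALM with Dual Averaging

Let $\rho<L$. Choose $\delta\in(0,1]$, $C_\alpha\ge1$ and $\tau>0$ with $\tau\|A\|^2<4/3$. Set
$$w_r=(1+\delta)\frac{K\mathcal E_K}{R^2}-L\rho r,\qquad \eta_r=\frac{w_r}{L-\rho},\qquad\beta_r=\tau\eta_r,\qquad\alpha=\frac{C_\alpha}{\sqrt K}.\tag{3}$$

**Algorithm 1.** Start from $x^0$, $\mu^0$ and $m^0=g(x^0;\xi^0)$. For $r=0,\dots,K-1$, compute
$$\begin{aligned}
m^r&=(1-\alpha)m^{r-1}+\alpha g(x^r;\xi^r)\qquad(\text{if } r\ge1),\\
x^{r+1}&=x^r-\eta_r^{-1}\big(m^r+A^{\rm T}\mu^r+\beta_rA^{\rm T}(Ax^r-b)\big),\\
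\mu^{r+1}&=\mu^r+\beta_r(Ax^{r+1}-b).
\end{aligned}$$
Return $\hat\mu=\sum_{r<K}\omega_r\mu^{r+1}$, where $\omega_r=w_r/\sum_{j<K}w_j$.

These are the updates of [1]. For $\rho=0$ the parameters are constant and have the orders used there: $\alpha\asymp K^{-1/2}$ and $\eta\asymp\beta\asymp K^{1/2}$. For $\rho>0$ the step size $1/\eta_r$ increases with $r$.

Let $M_0$ be a bound on $\|Qm^0+A^{\rm T}\mu^0\|_{L^2}$. The least-squares choice $A^{\rm T}\mu^0=-Qm^0$ gives $M_0=0$. The choice $\mu^0=0$ allows $M_0=\|\nabla f(x^0)\|+\sigma$.

*Remark.* We cannot use [1, Lemma 7], because its parameter condition fails whenever $A\neq0$ has a nontrivial null space. Put $B=I-(\beta/\eta)A^{\rm T}A$, and let $t$ be the smallest nonzero eigenvalue of $I-B$. That condition implies $t>12\|B\|^2\ge12\max\{1,(t-1)^2\}$, which is impossible. The analysis below is independent of it.

### B. Multiplier Error

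Let $\mathcal M$ be the set of multipliers of all KKT points of (1), and define
$$\mathrm{err}(\hat\mu)=\inf_{\mu\in\mathcal M}\|A^{\rm T}(\hat\mu-\mu)\|.$$
This quantity does not depend on how the constraints are scaled. It is the Euclidean distance to $\mathcal M$ when $A$ has orthonormal rows.

Let $\mathcal R_K$ be the minimax value of $\mathbb E\,\mathrm{err}(\hat\mu)^2$. The supremum is over all instances, of any dimension, that satisfy Assumptions 1–3. The infimum is over randomized algorithms that know $A,b,x^0,L,\rho,R,\sigma$ and make $K$ gradient queries. Each query uses a fresh sample and may be at an infeasible point.

Define $\mathcal R_K^{\rm s}$ in the same way, with two changes. Every $f(\cdot;\xi)$ satisfies the two convexity conditions of Assumption 2, and the algorithm receives $K$ entire sample functions. Clearly $\mathcal R^{\rm s}_K\le\mathcal R_K$.

## III. Convergence Analysis

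### A. Auxiliary Lemmas

**Lemma 1.** Let $f$ satisfy the convexity conditions of Assumption 2. For any $x,z$, put $s=x-z$ and $D=\nabla f(x)-\nabla f(z)$. Then
$$\|D\|^2\le\langle (L-\rho)D+L\rho s,\,s\rangle .$$

*Proof.* The function $f+\frac\rho2\|\cdot\|^2$ is convex and $(L+\rho)$-smooth. Cocoercivity [16, Theorem 2.1.5] gives $\|D+\rho s\|^2\le(L+\rho)\langle D+\rho s,s\rangle$. Expanding both sides gives the claim. ∎

In the rest of this section, $K\ge C_\alpha^6$ and $C_\alpha$ is sufficiently large. The letter $C$ denotes constants that depend only on $L,R,\sigma,\delta,M_0$ and the set of eigenvalues of $\tau A^{\rm T}A$. The threshold for $C_\alpha$ depends on the same quantities. In particular, $C$ does not depend on $K$, $\rho$ or $C_\alpha$.

Write $\mathcal E=\mathcal E_K$ and $\theta=C_\alpha^{-1/2}$. From (2) and (3),
$$\frac{LR\sigma}{\sqrt K}\le\mathcal E\le C,\qquad L\rho R^2\le\mathcal E,\qquad w_0\ge w_r\ge w_K=\frac{\delta K\mathcal E}{R^2}+\frac{L^2\sigma^2}{\mathcal E}\ge\frac{\delta w_0}{2}.\tag{4}$$
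Since $w_0\ge L\sigma\sqrt K/R$ and $K^{-1/4}\le\theta^3$, we also have
$$K^{-1/2}\le\alpha\le C\theta\sqrt{\mathcal E},\qquad \sqrt\alpha\le C\sqrt{\mathcal E}/\theta,\qquad \frac1{w_0}\le\frac1{\alpha w_0}\le C\theta^2.\tag{5}$$

For $0\le r\le K$, put $s^r=x^r-x^\star$ and $y^r=Qs^r$. For $0\le r<K$, put
$$D^r=\nabla f(x^r)-\nabla f(x^\star),\qquad\zeta^r=g(x^r;\xi^r)-\nabla f(x^r),\qquad v^r=m^r-\nabla f(x^\star).$$
All these vectors are square integrable. Moreover $\|D^0\|\le LR$, and $Pv^r=Pm^r$ because $P\nabla f(x^\star)=0$.

**Lemma 2.** $[v]\le[D]+C\sqrt\alpha$ and $\max_r\|v^r\|_{L^2}\le C+\sqrt{\alpha K}\,[D]$.

*Proof.* We have $\|v^0\|_{L^2}\le LR+\sigma$ and
$$v^r=(1-\alpha)^rv^0+\sum_{j=1}^r\alpha(1-\alpha)^{r-j}D^j+\sum_{j=1}^r\alpha(1-\alpha)^{r-j}\zeta^j.$$
The first sequence has $[\,\cdot\,]$-norm at most $C/\sqrt{\alpha K}\le C\sqrt\alpha$. The second has $[\,\cdot\,]$-norm at most $[D]$ by Young's convolution inequality. By Jensen's inequality, its $r$th element has second moment at most $\alpha K[D]^2$. The $\zeta^j$ are martingale differences, so each element of the third sequence has second moment at most $\alpha\sigma^2$. ∎

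The next lemma shows that the dual iterate follows the normal component of the momentum.

**Lemma 3.** With $B=I-\tau A^{\rm T}A$,
$$A^{\rm T}(\mu^{r+1}-\mu^\star)=-Qv^r-\eta_rB(y^{r+1}-y^r),\tag{6}$$
and $\eta_0[y]\le C\alpha(1+[D])$.

*Proof.* The primal and dual updates give $A^{\rm T}\mu^{r+1}=-m^r-\eta_rB(x^{r+1}-x^r)$. Subtracting $A^{\rm T}\mu^\star=-\nabla f(x^\star)$ and applying $Q$ gives (6).

The dual update also gives $A^{\rm T}(\mu^{r+1}-\mu^r)=\eta_r(I-B)y^{r+1}$. Taking differences in (6), we obtain for $r\ge1$
$$y^{r+1}=By^r+\frac{w_{r-1}}{w_r}B(y^r-y^{r-1})-\frac{Q(m^r-m^{r-1})}{\eta_r}.$$
By (4), $1\le w_{r-1}/w_r\le1+1/(\delta K)$.

Suppose first that this ratio equals $1$. On an eigenspace of $\tau A^{\rm T}A$ with eigenvalue $t\in(0,4/3)$, the characteristic polynomial is $\chi(z)=z^2-2(1-t)z+(1-t)$. Its roots lie in the open unit disk, since $|1-t|<1$, $\chi(1)=t>0$ and $\chi(-1)=4-3t>0$. The companion matrix is therefore a strict contraction in some norm. For large $K$, the matrices with the true ratios are uniform contractions in the same norm.

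Since $y^0=0$, there is a $q<1$ such that
$$\|y^{r+1}\|\le Cq^r\|y^1\|+C\sum_{j=1}^rq^{r-j}\|m^j-m^{j-1}\|/\eta_j .$$
Here $\eta_0\|y^1\|_{L^2}\le M_0$, $\eta_0/\eta_j\le2/\delta$, and $m^j-m^{j-1}=\alpha(D^j+\zeta^j-v^{j-1})$. Young's inequality gives
$$\eta_0[y]\le CK^{-1/2}+C\alpha([D]+\sigma+[v]).$$
Now apply Lemma 2 and (5). ∎

**Lemma 4.** $[D]^2\le C\mathcal E$ and $\sum_{r<K}\omega_r\mathbb E\|D^r\|^2\le(1+\delta+C\theta)\mathcal E$.

*Proof.* Put $\ell=L-\rho$ and define
$$Z^r=w_{r-1}Ps^r-\ell\,\frac{1-\alpha}{\alpha}Pv^{r-1}\quad(1\le r\le K),\qquad U^r=P(\ell D^r+L\rho s^r)\quad(1\le r<K).$$
The primal update gives $w_rPs^{r+1}=w_rPs^r-\ell Pv^r$. Using $w_r=w_{r-1}-L\rho$ and the momentum recursion, we get
$$Z^{r+1}=Z^r-U^r-\ell P\zeta^r,\qquad Z^1=w_0s^0-(\ell/\alpha)Pv^0.$$
Both $Z^r$ and $U^r$ are determined before $\xi^r$ is drawn. Hence
$$\mathbb E\|Z^{r+1}\|^2\le\mathbb E\|Z^r\|^2-2\mathbb E\langle U^r,Z^r\rangle+\mathbb E\|U^r\|^2+L^2\sigma^2 .$$
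Lemma 1 and $Ps^r=s^r-y^r$ give
$$\langle U^r,Z^r\rangle\ge w_{r-1}\big(\|D^r\|^2-L\|D^r\|\|y^r\|-L^2\|y^r\|^2\big)-\frac L\alpha\|U^r\|\|v^{r-1}\|.$$
We sum these inequalities and apply the Cauchy–Schwarz inequality. For $1\le k\le K$,
$$\mathbb E\|Z^k\|^2+2\sum_{r=1}^{k-1}w_r\mathbb E\|D^r\|^2\le\mathbb E\|Z^1\|^2+KL^2\sigma^2+KT,\tag{7}$$
where $T=2w_0(L[D][y]+L^2[y]^2)+(2L/\alpha)[U][v]+[U]^2$.

To bound $T$, let
$$Y=1+[D]/\sqrt{\mathcal E}+\max_k\|Z^k\|_{L^2}/w_0<\infty .$$
Lemmas 2 and 3, together with (5) and $\eta_0\ge w_0/L$, give
$$[y]\le C\theta\sqrt{\mathcal E}\,Y,\qquad [v]/(\alpha w_0)\le C\theta\sqrt{\mathcal E}\,Y.$$
Also $\|Ps^r\|\le(\|Z^r\|+L\|v^{r-1}\|/\alpha)/w_K$. Since $\rho\le C\mathcal E\le C\sqrt{\mathcal E}$, it follows that $[U]\le L[D]+C\rho Y\le C\sqrt{\mathcal E}\,Y$. Therefore $T\le C\theta w_0\mathcal EY^2$.

The other terms satisfy, by (4) and (5),
$$\mathbb E\|Z^1\|^2\le(1+C\theta)w_0^2R^2=(1+C\theta)(1+\delta)K\mathcal Ew_0,\qquad KL^2\sigma^2\le K\mathcal Ew_K.$$
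Moreover $2w_0\|D^0\|^2\le C\theta K\mathcal Ew_0$. So (7) yields
$$\mathbb E\|Z^k\|^2+2\sum_{r=0}^{k-1}w_r\mathbb E\|D^r\|^2\le(1+\delta+C\theta Y^2)\,K\mathcal E\,(w_0+w_K).\tag{8}$$
The first term on the left bounds $\max_k\|Z^k\|_{L^2}$, and the second, with $k=K$, bounds $[D]$. Together they give $Y^2\le C(1+\theta Y^2)$. For small $\theta$ this forces $Y\le C$, which proves the first claim. The second follows from (8) with $k=K$, because $2\sum_{r<K}w_r\ge K(w_0+w_K)$. ∎

### B. Iteration Complexity

**Theorem 1.** Let Assumptions 1–3 hold with $\rho<L$. If $C_\alpha$ is sufficiently large and $K\ge C_\alpha^6$, then Algorithm 1 satisfies
$$\mathbb E\|A^{\rm T}(\hat\mu-\mu^\star)\|^2\le\big(1+\delta+CC_\alpha^{-1/2}\big)\,\mathcal E_K .$$
If $\tilde\mu$ is drawn uniformly from $\mu^1,\dots,\mu^K$, then $\mathbb E\|A^{\rm T}(\tilde\mu-\mu^\star)\|^2\le CC_\alpha\mathcal E_K$.

*Proof.* Since $\|B\|\le1$, equation (6) and Lemmas 2–4 give
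$$\|A^{\rm T}(\tilde\mu-\mu^\star)\|_{L^2}\le[v]+2\eta_0[y]\le C(\sqrt{\mathcal E}+\sqrt\alpha).$$
With (5), this proves the second claim.

For the first claim, set $v^{-1}=v^0$. Then $v^r=D^r+\zeta^r-\frac{1-\alpha}\alpha(v^r-v^{r-1})$ for all $r\ge0$, and (6) gives
$$-A^{\rm T}(\hat\mu-\mu^\star)=Q\sum_r\omega_rD^r+Q\sum_r\omega_r\zeta^r-\frac{1-\alpha}{\alpha}Q\sum_r\omega_r(v^r-v^{r-1})+\sum_r\omega_r\eta_rB(y^{r+1}-y^r).$$
The weights are nonincreasing and $\omega_0\le2/K$. We bound the $L^2$ norms of the four terms.

1. The first is at most $\sqrt{(1+\delta+C\theta)\mathcal E}$, by Jensen's inequality and Lemma 4.
2. The second is at most $\sigma\sqrt{2/K}$.
3. Summation by parts bounds the third by $\frac{4}{\alpha K}\max_r\|v^r\|_{L^2}$. By Lemma 2, this is at most $C(K^{-1/2}+K^{-1/4}\sqrt{\mathcal E})$.
4. The fourth is at most $4\eta_0[y]\le C\alpha$.

By (5), each of the last three bounds is at most $C\theta\sqrt{\mathcal E}$. Adding and squaring completes the proof. ∎

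## IV. Minimax Optimality

### A. Sample-Level Curvature Bounds

We use Pinsker's theorem in the following form [17, Theorem 7.28]. Suppose that one observes a draw from $\mathcal N(\vartheta,(\nu/N)I_N)$ with $\|\vartheta\|\le R$. Then the minimax mean squared error for $\vartheta$ tends to $R^2\nu/(R^2+\nu)$ as $N\to\infty$.

**Theorem 2.** Put $\sigma_K=\sigma/\sqrt K$. For all $K\ge1$ and $\rho\in[0,L]$,
$$\max\Big\{L\rho R^2,\ \Big(1-\frac{\sigma_K}{LR}\Big)\mathcal E_{4K}\Big\}\le\mathcal R_K^{\rm s}\le\big(\sqrt{\mathcal E_{4K}}+\sigma_K\big)^2 .$$

*Proof.* Write $E=\mathcal E_{4K}$, so that $4E(E-L\rho R^2)=L^2R^2\sigma_K^2$.

*Upper bound.* Let $f_K$ be the average of the sample functions, and let $\Gamma=2E/R^2>2L\rho$. Let $\hat x$ minimize the strongly convex function $(L-\rho)f_K(x)+\frac\Gamma2\|x-x^0\|^2$ subject to $Ax=b$. Choose $\hat\mu$ with $A^{\rm T}\hat\mu=-Q\nabla f_K(\hat x)$.

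Put $s=\hat x-x^\star$, $D=\nabla f_K(\hat x)-\nabla f_K(x^\star)$ and $\zeta=\nabla f_K(x^\star)-\nabla f(x^\star)$. Optimality of $\hat x$ gives
$$(L-\rho)PD=-\Gamma s-a,\qquad a=\Gamma(x^\star-x^0)+(L-\rho)P\zeta .$$
Since $s=Ps$, Lemma 1 applied to $f_K$ yields
$$\|D\|^2\le-(\Gamma-L\rho)\|s\|^2-\langle a,s\rangle\le\frac{\|a\|^2}{4(\Gamma-L\rho)} .$$
As $\mathbb E\zeta=0$, we obtain $\mathbb E\|D\|^2\le(\Gamma^2R^2+L^2\sigma_K^2)/(4(\Gamma-L\rho))=E$. The bound follows from $A^{\rm T}(\hat\mu-\mu^\star)=-Q(D+\zeta)$.

*Lower bound.* Let $x=(x_1,x_2)\in\mathbb R^N\times\mathbb R^N$, with constraint $x_2=0$ and start $x^0=0$. For $\lambda\in(0,L)$, put
$$c=\sqrt{(L-\lambda)(\lambda+\rho)},\qquad H=\begin{pmatrix}\lambda&c\\c&L-\rho-\lambda\end{pmatrix}\otimes I_N .$$
The eigenvalues of $H$ are $L$ and $-\rho$. Let $\Pi$ project onto the eigenspace of $-\rho$. For $\|\vartheta\|\le R$, define
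$$f(x;\xi)=\tfrac12x^{\rm T}Hx+\tfrac{L+\rho}{2}(\|\Pi x\|-R)_+^2-\lambda\langle\xi,x_1\rangle,\qquad\xi\sim\mathcal N\Big(\vartheta,\frac{\sigma^2}{\lambda^2N}I_N\Big).\tag{9}$$
Every sample function has curvature in $[-\rho,L]$, the mean $f$ is coercive, and Assumption 1 holds. On the feasible set $f$ is strictly convex. Its only KKT point is $(\vartheta,0)$, with multiplier $-c\vartheta$.

The sample mean is sufficient for $\vartheta$. Pinsker's theorem with $\nu=\sigma_K^2/\lambda^2$ therefore gives
$$\mathcal R^{\rm s}_K\ge\frac{(L-\lambda)(\lambda+\rho)R^2\sigma_K^2}{\lambda^2R^2+\sigma_K^2}.$$
Letting $\lambda\downarrow0$ gives $L\rho R^2$. The other bound is trivial unless $\sigma_K<LR$. In that case take $\lambda=L\sigma_K^2/(2E)\le\sigma_K/R$, for which the right side equals $(1-\lambda/L)E$. ∎

*Remark.* Two variables and one constraint already force the order $\mathcal E_K$. In (9), take $N=1$, $\vartheta=\pm R$ and $\lambda=\sigma_K/(\sqrt2R)<L$. Let $\xi=(2K+1)\vartheta$ with probability $1/(2K+1)$, and $\xi=0$ otherwise. The gradient variance is $\sigma^2$, and all $K$ samples vanish with probability at least $e^{-1/2}$. For one of the two signs, the mean squared error is then at least $e^{-1/2}c^2R^2\ge(1-\lambda/L)\mathcal E_K/\sqrt{2e}$.

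### B. Curvature Bounds on the Expected Objective

We now build an instance whose multiplier stays hidden until $n$ random directions have been discovered in order. Fix $\delta\in(0,1/2)$ and $n=\lceil16/\delta^4\rceil$, and assume
$$\rho\le\frac{\sigma}{\delta R\sqrt K}.\tag{10}$$
Throughout, $K$ is large, and implied constants depend only on $L,R,\sigma,\delta$.

**Parameters.** Put $G=(1-\delta)\sigma\sqrt{n/K}$, and let $V>0$ solve $V(V-\rho R^2)=R^2G^2/n$. Then $LV\ge(1-\delta)\mathcal E_K$ and $V\asymp K^{-1/2}$. Define
$$h=\sqrt{(1-\delta)LV},\qquad\kappa=K^{-2/3},\qquad\Lambda=L-\kappa,\qquad q_j=\frac{nV}{R^2}-\rho j,\qquad c_j=\frac{G}{\sqrt{q_{j-1}q_j}} .$$
Note that $q_n=G^2/V>0$. We have $\rho c_j^2=G^2(q_j^{-1}-q_{j-1}^{-1})$ and $Gc_i\ge G^2/q_{i-1}$. Telescoping gives
$$\sum_{j=1}^nc_j^2=\frac{nG^2}{q_0q_n}=R^2,\qquad Gc_i+\rho\sum_{j=i}^nc_j^2\ge V\quad(1\le i\le n).\tag{11}$$
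For $\rho=0$, the first identity holds because all $q_j$ are equal.

**The instance.** Write $x=(t,x')$, where $t\in\mathbb R$ and $x'$ consists of $n+1$ blocks in $\mathbb R^N$. The constraint is that the last block vanishes, and $x^0=0$. Let $u_j$ be a unit vector supported on block $j$. Put $x^\star=\sum_{j\le n}c_ju_j$ and
$$a_i=\rho\sum_{j<i}c_ju_j-Gu_i\quad(i\le n),\qquad a_{n+1}=\rho x^\star+hu_{n+1}.$$
With $\psi(x)=1+\|x'\|+\log(1+e^t)$, define the convex functions
$$\phi_i(x)=\langle a_i,x\rangle+(n+1-i)\kappa\psi(x),\qquad\Phi_k=\max_{i\le k}\phi_i,\qquad F_k(x)=\min_z\Big\{\Phi_k(z)+\frac\Lambda2\|z-x\|^2\Big\}.$$
The Moreau envelope $F_k$ is convex and $\Lambda$-smooth, and it depends only on $u_1,\dots,u_k$. If $z$ is the minimizer, then $\nabla F_k(x)=\Lambda(x-z)\in\partial\Phi_k(z)$. For $k\le n$, by (10) and the choice of $n$,
$$\|\nabla F_k\|\le G+\rho R+2n\kappa\le(1-\delta/2)\sigma\sqrt{n/K}.\tag{12}$$
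Finally, let $\xi$ be Bernoulli with mean $p=(1-\delta/2)n/K$, and put
$$\varphi(x)=-\tfrac\rho2\|x'\|^2+\tfrac{\rho+\kappa}2(\|x'\|-R)_+^2,\qquad f=F_{n+1}+\varphi,\qquad f(\cdot;\xi)=f+(\xi/p-1)F_n .$$

**Lemma 5.** This instance satisfies Assumptions 1–3, and every $\mu\in\mathcal M$ satisfies $A^{\rm T}\mu=-hu_{n+1}$.

*Proof.* The oracle is unbiased. By (12), its variance is at most $\|\nabla F_n\|^2/p\le\sigma^2$.

The curvature of $\varphi$ lies in $[-\rho,\kappa]$, so that of $f$ lies in $[-\rho,L]$. Moreover, $F_{n+1}$ dominates an affine function of $x'$, and $\varphi$ grows quadratically in $x'$. Hence $f$ is bounded below.

Let $z=x^\star-a_{n+1}/\Lambda$. For $i\le n$, (11) gives $\langle a_{n+1}-a_i,x^\star\rangle\ge V$. Therefore
$$\phi_{n+1}(z)-\phi_i(z)\ge(1-\rho/\Lambda)V-h^2/\Lambda-n\kappa\psi(z)=(\delta-o(1))V>0 .$$
So $a_{n+1}\in\partial\Phi_{n+1}(z)$, which means that $\nabla F_{n+1}(x^\star)=a_{n+1}$. Since $\|x^\star\|=R$, we get $\nabla f(x^\star)=hu_{n+1}$. Thus $x^\star$ is a KKT point.

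Now let $x$ be any KKT point. Then $\partial_tF_{n+1}(x)=0$. The vector $\nabla F_{n+1}(x)$ is a convex combination of subgradients of the $\phi_i$, and those with $i\le n$ have a positive $t$-component. Hence $\nabla F_{n+1}(x)=a_{n+1}$. As $x$ is feasible, $Q\nabla\varphi(x)=0$, and so $Q\nabla f(x)=hu_{n+1}$. ∎

**Lemma 6.** Let $1\le k\le n$, and suppose that $|\langle u_j,x\rangle|\le\|x'\|/K$ for all $j\ge k$. Then
$$g(x;\xi)=\nabla\varphi(x)+(\xi/p)\nabla F_k(x).\tag{13}$$

*Proof.* Let $z$ be the minimizer that defines $F_k(x)$. By (12), $\|z-x\|=O(K^{-1/2})$, so $\psi(z)\ge\frac12+\|x'\|$. For $i>k$, the vector $a_i-a_k$ lies in the span of $u_k,\dots,u_{n+1}$ and has norm $O(K^{-1/4})$. Hence
$$\phi_i(z)-\phi_k(z)\le O(K^{-5/4})\|x'\|+O(K^{-3/4})-\kappa\big(\tfrac12+\|x'\|\big)<0 .$$
Thus $\Phi_j\ge\Phi_k$ for all $j\ge k$, with equality at $z$. The same $z$ is then the minimizer for every such $F_j(x)$. This gives $\nabla F_{n+1}(x)=\nabla F_n(x)=\nabla F_k(x)$, and (13) follows. ∎

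**Theorem 3.** As $K\to\infty$ with $L,R,\sigma$ fixed,
$$\mathcal R_K=(1+o(1))\,\mathcal E_K,\qquad\mathcal R_K^{\rm s}=(1+o(1))\,\mathcal E_{4K},$$
uniformly in $\rho\in[0,L]$. Both lower bounds hold on instances with a unique multiplier.

*Proof.* The statement for $\mathcal R_K^{\rm s}$ follows from Theorem 2, because $\mathcal E_{4K}\ge LR\sigma_K/2$.

*Upper bound on $\mathcal R_K$.* Rewrite the constraints with orthonormal rows, which leaves the set $A^{\rm T}\mathcal M$ unchanged. If $\rho<L$, apply Theorem 1 with $\tau=1$ and $M_0=0$. Its constants then depend only on $L,R,\sigma,\delta$. Choose $\delta$ small and then $C_\alpha$ large.

If $\rho=L$, average $K$ gradients at $x^0$ and return the least-squares multiplier. Its root mean squared error is at most $LR+\sigma_K$, while $\mathcal E_K\ge L^2R^2$.

*Lower bound on $\mathcal R_K$.* If (10) fails, then $\mathcal E_K\le L\rho R^2+LR\sigma_K\le(1+\delta)L\rho R^2$. Theorem 2 then gives $\mathcal R_K\ge\mathcal E_K/(1+\delta)$.

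If (10) holds, use the instance above with $N\ge2(n+1)K^3/\delta$. Draw the $u_j$ independently and uniformly from the unit spheres of their blocks. By Chebyshev's inequality, fewer than $n$ of the $K$ samples equal $1$, except with probability at most $4/(\delta^2n)\le\delta$. Condition on such a sequence of samples and on the algorithm's random seed.

Consider a simulated run in which each query is answered by the right side of (13), with $k$ equal to one plus the number of earlier samples equal to $1$. An answer with $\xi=0$ involves none of the $u_j$. The $i$th answer with $\xi=1$ involves only $u_1,\dots,u_i$. So each query is independent of $u_k,\dots,u_{n+1}$ for its own value of $k$, and the output $\hat\mu$ is independent of $u_{n+1}$.

If a vector $a$ is independent of $u_j$, Markov's inequality gives $\Pr(|\langle u_j,a\rangle|>\|a\|/K)\le K^2/N$. By a union bound, the following two statements hold together with probability at least $1-\delta$:

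- every simulated query satisfies the hypothesis of Lemma 6;
- $|\langle u_{n+1},A^{\rm T}\hat\mu\rangle|\le\|A^{\rm T}\hat\mu\|/K$.

On this event, Lemma 6 and induction show that the true run coincides with the simulated run. Lemma 5 then gives
$$\mathrm{err}(\hat\mu)^2=\|A^{\rm T}\hat\mu+hu_{n+1}\|^2\ge(1-K^{-2})h^2\ge(1-K^{-2})(1-\delta)^2\mathcal E_K .$$
Averaging over the $u_j$, some instance has $\mathbb E\,\mathrm{err}(\hat\mu)^2\ge(1-K^{-2})(1-\delta)^4\mathcal E_K$. Since $\delta$ is arbitrary, the theorem follows. ∎

Solving $\mathcal E_K=\epsilon^2$ turns Theorem 3 into a sample complexity. Let $\epsilon\to0$, with $L\rho R^2/\epsilon^2$ at most a fixed constant smaller than one. Then root mean squared error $\epsilon$ requires
$$K=(1+o(1))\,\frac{L^2R^2\sigma^2}{\epsilon^2\,(\epsilon^2-L\rho R^2)}$$
stochastic gradients, and this many suffice. In the sample-level model the number is one quarter of this. If $\epsilon^2<L\rho R^2$, no finite number of samples suffices in either model.

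## V. Conclusions

We determined the minimax error for the multiplier of a linearly constrained stochastic problem, with its leading constant, from the convex case to the general smooth case. On convex problems, the parameter orders of MALM are optimal for the multiplier, which is quadratically more expensive than an approximate KKT pair. On the full $L$-smooth class, no method improves in the worst case on the least-squares multiplier at the starting point.

Two questions remain. First, our exact lower bounds use many constraints, and for a fixed number of constraints we determine only the order. Second, when $\rho>0$, the KKT point in Section IV-B need not be a minimizer. If $x^\star$ is required to be a global minimizer, our results place the error asymptotically between $\mathcal E_{4K}\ge\mathcal E_K/2$ and $\mathcal E_K$.
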